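# Derivative-Free Bayesian Filtering Can Require Quadratically Many Likelihood Evaluations per Step

Claude

*Autonomous unpublished manuscript*

**Abstract**—The natural gradient Gaussian approximation (NANO) filter has a derivative-free update that sees the measurement model only through values of the negative log-likelihood. With exact expectations, one iteration reproduces the Kalman filter on linear Gaussian systems. With the unscented transform, one iteration uses $2n+1$ values in dimension $n$. This paper determines how much accuracy survives a budget of $N$ values per time step.

We study linear Gaussian systems with growth factor $a>1$, observed by $\lfloor\theta n\rfloor$ main sensors, $0<\theta<1$, and $3n$ auxiliary sensors of gain $\varepsilon\in[0,1]$. All sensor matrices are Gaussian and are redrawn at each step. For large $n$, the Kalman filter has bounded mean square error per coordinate. If $a^2(1-\theta)>1$, the best error of a filter that evaluates only the current likelihood is $\exp(\Theta(n^2/N))$, in the worst case over $\varepsilon$, for $2n+1\le N\le cn^2$. The lower bound permits exact real values, adaptive and random evaluation points, and unlimited memory and computation.

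The threshold is sharp: if $a^2(1-\theta)<1$, then $O(n)$ evaluations give bounded error. They also do so for every $a$ if a fixed number of past likelihoods can be evaluated again.

## I. Introduction

Recursive state estimation absorbs each measurement once and then discards it. For linear Gaussian systems nothing is lost, because the Kalman filter (KF) carries the whole past in a mean and a covariance. Nonlinear Gaussian filters keep this structure and differ in what they ask of the measurement model. The extended KF asks for a Jacobian. The unscented KF asks for the vector-valued measurement function at $2n+1$ points.

The NANO filter of Cao, Zhang, Sun, Liu, Yau and Li [1] treats the update as an optimization problem over Gaussians and solves it by natural gradient iteration. By Stein's lemma, the iteration can be written using only values of one scalar loss, the negative log-likelihood. Corollary 1 of [1] shows that one iteration with exact expectations equals the KF update, and the unscented transform is recommended for computing those expectations.

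This suggests that a good quadrature rule, possibly with damping and a few more iterations, could approach the KF with $O(n)$ loss values per step. The $n(n+1)/2$ unknown entries of the Hessian do not rule this out. A filter need not know its covariance in order to estimate well, and an exact real value can carry unboundedly many bits. We show that the budget is nevertheless insufficient, for every algorithm.

Our results concern the systems of Section II, with $a$ and $\theta$ fixed and $n$ large:

- **Lower bound.** If $a^2(1-\theta)>1$ and $N\le cn^2$, there is an auxiliary gain, depending on $n$ and $N$, for which every $N$-evaluation filter has error $\exp(\Omega(n^2/N))$. The bound holds even for the expected logarithm of the error.
- **Matching filter.** For every auxiliary gain and $2n+1\le N\le n^2$, an explicit filter has error $\exp(O(n^2/N))$.
- **Sharpness of the hypotheses.** Bounded error costs only $O(n)$ evaluations per step if $a^2(1-\theta)<1$, or if the last $\lceil3/\theta\rceil$ losses remain available. Above the threshold, discarding old measurements therefore raises the required number of evaluations by a factor of order at least $n$.

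Section II states the problem. Section III bounds the information gained in one update, Section IV proves the lower bound, and Section V constructs the filters. Section VI discusses earlier work and limitations.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $s_{\min},s_{\max}$ are the extreme singular values. The identity matrix is $\mathbb I$, with columns $\mathbf e_j$. We write $h$ for differential entropy and $I$ for mutual information, using natural logarithms. Unless stated otherwise, constants and the phrase "large $n$" depend only on $a$ and $\theta$. The constant $\bar c$ may change from line to line.

## II. Problem Statement

Fix $a>1$ and $\theta\in(0,1)$, and let $m=\lfloor\theta n\rfloor$. For $\varepsilon\in[0,1]$, consider the system with $x_0=0\in\mathbb R^n$ and

$$
x_t=ax_{t-1}+\xi_t,\qquad y_t=C_tx_t+\zeta_t,\qquad \tilde y_t=\varepsilon\tilde C_tx_t+\tilde\zeta_t. \tag{1}
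$$

The matrices $C_t\in\mathbb R^{m\times n}$ and $\tilde C_t\in\mathbb R^{3n\times n}$ have $\mathcal N(0,1/n)$ entries. The noises have $\mathcal N(0,1)$ entries. All these entries are independent. Up to a known constant, the negative log-likelihood is

$$
\ell_t(z)=\tfrac12\|y_t-C_tz\|^2+\tfrac12\|\tilde y_t-\varepsilon\tilde C_tz\|^2. \tag{2}
$$

An **$N$-evaluation filter** knows $n,a,\theta,\varepsilon$ and has an independent random seed. At time $t$, it chooses $N$ points one after another and receives the exact value of $\ell_t$ at each. It then outputs $\hat x_t$. Each point and each output may be any Borel function of the seed and all earlier answers. The filter has no other access to the sensors.

We measure accuracy by

$$
\mathrm{MSE}_t=\frac1n\mathbb E\|x_t-\hat x_t\|^2,\qquad
\mathcal E(n,N)=\sup_{\varepsilon\in[0,1]}\ \inf_{\text{filters}}\ \limsup_{t\to\infty}\mathrm{MSE}_t. \tag{3}
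$$

A quadratic is determined by $(n+1)(n+2)/2$ suitable values, so that budget implements the KF in information form.

**Example 1** (Derivative-free NANO iteration). At the iterate $\mathcal N(0,\mathbb I)$, the update in [1, Sec. IV] represents the expected Hessian by $\mathbb E\{(zz^\top-\mathbb I)\ell(z)\}$. For $\ell(z)=\frac12z^\top Hz$, this equals $H$. The unscented transform with nodes $0$ and $\pm\sqrt{n+\lambda}\,\mathbf e_j$ instead returns

$$
\frac{n+\lambda}{2}\operatorname{diag}(H_{11},\dots,H_{nn})-\frac{\operatorname{Tr}H}{2}\,\mathbb I .
$$

One may try to correct this by rotating the nodes, averaging, damping or changing the weights. With $K$ iterations per step and an initialization from past information, every such variant is a $K(2n+1)$-evaluation filter.

We address three questions.

**Q1:** How much can one update learn from $N$ exact values?

**Q2:** How large must the resulting estimation error be?

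**Q3:** Can this error be attained, and when does a linear budget suffice?

We use two published estimates for a $p\times q$ standard Gaussian matrix $Z$ with $p\ge q$. By [2, Thm. II.13], for $r\ge0$,

$$
\mathbb P\{s_{\max}(Z)>\sqrt p+\sqrt q+r\}\le e^{-r^2/2},\qquad
\mathbb P\{s_{\min}(Z)<\sqrt p-\sqrt q-r\}\le e^{-r^2/2}. \tag{4}
$$

By [3, Prop. 10.4], for $q\ge2$, $p\ge q+4$ and $r\ge1$,

$$
\mathbb P\Big\{s_{\min}(Z)\le\frac{p-q+1}{er\sqrt p}\Big\}\le r^{-(p-q+1)}. \tag{5}
$$

Thus every fixed moment of $s_{\max}(Z)/\sqrt p$ is bounded. The same holds for $\sqrt p/s_{\min}(Z)$ when $q\le p/2$ and $p$ is large. The case $q=1$ follows by adding a column.

## III. Information Gained in One Update

This section answers **Q1**, and we omit the time index. The state $x$ has a finite second moment, and $\mathcal F$ is side information. The variables $(C,\zeta,\tilde C,\tilde\zeta)$ are independent of $(x,\mathcal F)$. Evaluation points may depend on $\mathcal F$.

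### A. Information Content of Exact Evaluations

We first show that adaptive linear measurements of a smooth distribution cannot be very predictable.

**Lemma 1** (Entropy of adaptive measurements). *Let $W$ take values in a Euclidean space and have a $C^1$ density $f$ that vanishes at infinity. Suppose that $\mathcal J=\mathbb E\|\nabla\log f(W)\|^2<\infty$. Let $T_i=\langle A_i,W\rangle$ for $1\le i\le N$, where the $A_i$ are orthonormal and $A_i$ is a Borel function of $T_{1:i-1}$. Then*

$$
h(T_{1:N})\ge-\frac N2\log\frac{\mathcal J}{N}.
$$

*Proof.* By Fubini's theorem and induction, the law of $W$ given $T_{1:i-1}$ is the normalized restriction of $f$ to the affine subspace defined by these answers. The direction $A_i$ is parallel to that subspace.

On each line in direction $A_i$, the function $f$ is bounded by the integral of $|\langle A_i,\nabla f\rangle|$ over the line. Also $\nabla f=0$ wherever $f=0$. Integrating over these lines bounds the conditional density of $T_i$ by

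$$
b_i=\mathbb E\big\{|\langle A_i,\nabla\log f(W)\rangle|\ \big|\ T_{1:i-1}\big\}.
$$

The inequalities of Jensen and Bessel give $\sum_i\mathbb Eb_i^2\le\mathcal J$. Hence $-h(T_{1:N})\le\sum_i\mathbb E\log b_i\le\frac N2\log(\mathcal J/N)$. ∎

**Proposition 1** (Information in $N$ exact values). *Let $n$ be large, $N\le n^2/2$ and $0<\varepsilon\le1$. Suppose that $\bar x$ is $\mathcal F$-measurable and that $x-\bar x$ has marginal law $\mathcal N(0,v^2\mathbb I)$, with $\varepsilon v\le1$. For any $N$ adaptive evaluations, there is a function $T$ of $(\mathcal F,C,y,\tilde C,\tilde y)$ such that $(\mathcal F,T)$ determines the answers and*

$$
I(x,C,y;T\mid\mathcal F)\le N\log\frac{c_0n^2}{\varepsilon^2N},\qquad
I(x;\tilde C,\tilde y\mid\mathcal F)\le\frac32n\varepsilon^2v^2. \tag{6}
$$

*Here $c_0$ is an absolute constant.*

*Proof.* Put $b=\varepsilon(x-\bar x)/\sqrt n$ and

$$
L=\begin{bmatrix}\mathbb I&b\\0&1\end{bmatrix},\quad
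Z=\big[\sqrt n\,C/\varepsilon,\ \zeta\big],\quad
\tilde Z=\big[\sqrt n\,\tilde C,\ \tilde\zeta\big],\quad
\phi(z)=\begin{bmatrix}\varepsilon(\bar x-z)/\sqrt n\\1\end{bmatrix}.
$$

Then $2\ell(z)=\phi(z)^\top M\phi(z)$, where

$$
M=(ZL)^\top ZL+L^\top W_0L,\qquad W_0=\tilde Z^\top\tilde Z .
$$

The matrix $ZL=[\sqrt n\,C/\varepsilon,\ y-C\bar x]$ is a function of $(\mathcal F,C,y)$. Likewise, $\tilde ZL$ is a function of $(\mathcal F,\tilde C,\tilde y)$.

Apply Gram–Schmidt, in the Frobenius inner product, to the successive matrices $\phi(z_i)\phi(z_i)^\top$. If one is redundant, replace it by the first element of a fixed basis of symmetric matrices outside the current span. This gives adaptive orthonormal matrices $A_i$. The values $T_i=\langle A_i,M\rangle$, together with $\mathcal F$, determine the answers.

We have $\|L\|,\|L^{-1}\|\le1+\|b\|$ and $\mathbb E\|b\|^4\le3$, and $b$ is independent of $(Z,\tilde Z)$. By (4), $\mathbb E\|T\|^2\le\mathbb E\|M\|_F^2\le\bar cn^3\varepsilon^{-4}$. Therefore

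$$
h(T\mid\mathcal F)\le\frac N2\log\frac{\bar cn^3}{\varepsilon^4N}. \tag{7}
$$

The Wishart matrix $W_0$ has density proportional to $(\det W_0)^{n-1}e^{-\operatorname{Tr}W_0/2}$ on the positive definite cone. Extended by zero, this density is $C^1$ and vanishes at infinity. Its logarithmic gradient is $S=(n-1)W_0^{-1}-\frac12\mathbb I$, and (5) gives $\mathbb E\|S\|_F^2\le\bar cn$.

Given $(x,C,y,\mathcal F)$, the matrix $M$ is an invertible affine image of $W_0$, with logarithmic gradient $L^{-1}SL^{-\top}$. Lemma 1 applies with $\mathcal J\le\bar cn(1+\|b\|)^4$. By Jensen's inequality,

$$
h(T\mid x,C,y,\mathcal F)\ge-\frac N2\log\frac{\bar cn}{N}.
$$

Subtracting this from (7) proves the first bound. All constants used are absolute.

For the second bound, compare $\mathcal N(\varepsilon\tilde Cx,\mathbb I)$ with $\mathcal N(\varepsilon\tilde C\bar x,\mathbb I)$. The mutual information is at most their expected Kullback–Leibler divergence, which is $\frac12\varepsilon^2\mathbb E\|\tilde C(x-\bar x)\|^2=\frac32n\varepsilon^2v^2$. ∎

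Weak auxiliary sensors thus say little about the state, but they mask the late digits of every answer.

### B. A Potential Inequality for Arbitrary Priors

The conditional law of the state can be far from Gaussian. We control it by revealing, for the analysis only, a ball that contains the state.

Fix $\delta>0$ with $\delta^2<(1-\theta)/2$, and put

$$
k=\lceil\delta^2n\rceil,\qquad s=m+k+1,\qquad \Gamma=\frac{n-m}{2}\log\frac n{n-m}.
$$

For large $n$ we have $s<n$. Call $(\mathcal F,u,\rho)$ a **localization** of $x$ if $u$ and $\rho>0$ are $\mathcal F$-measurable, $\|x-u\|\le\rho\sqrt n$ almost surely, and both $h(x\mid\mathcal F)$ and $\mathbb E|\log\rho|$ are finite. Its **potential** is

$$
\Phi=h(x\mid\mathcal F)-\frac n2\log(2\pi e)-s\,\mathbb E\log\rho. \tag{8}
$$

**Proposition 2** (Loss of potential in one update). *Let $n\ge n_0(\theta,\delta)$, and let $(\mathcal F,u,\rho)$ be a localization with potential $\Phi$. Let $T$ be a function of $(\mathcal F,C,y,\tilde C,\tilde y)$, and suppose that*

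$$
I(x,C,y;T\mid\mathcal F)\le B<\infty,\qquad I(x;\tilde C,\tilde y\mid\mathcal F)\le\beta<\infty.
$$

*Then there is a localization $(\mathcal F',u',\rho')$, with $\mathcal F'$ containing $(\mathcal F,T)$, whose potential satisfies*

$$
\Phi'\ge\Phi-\Gamma-\frac Bk-3\beta-2\delta^2n\log\frac3\delta. \tag{9}
$$

*It is constructed from $x$, $\mathcal F$, the current data and independent randomness.*

*Proof.* The constants in the $O(\log n)$ terms below depend only on $\delta$.

**Step 1: A sharper observation.** By monotone convergence, choose $\eta>0$ such that

$$
\mathbb E\log\det(CC^\top+\eta^2\mathbb I)\le\mathbb E\log\det CC^\top+1,
$$

and let $\tau=\min\{1,\eta\rho\}$. With a fresh standard Gaussian vector $\gamma$, define

$$
\zeta'=\tau\zeta+\sqrt{1-\tau^2}\,\gamma,\qquad
\zeta''=\sqrt{1-\tau^2}\,\zeta-\tau\gamma,\qquad
O=(C,\ Cx+\tau\zeta').
$$

The vectors $\zeta'$ and $\zeta''$ are standard Gaussian. They are independent of each other and of $(x,\mathcal F,C,\tilde C,\tilde y)$.

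The variable $O$ is a function of $(x,C,y,\mathcal F,\gamma)$. Since $y=Cx+\tau\zeta'+\sqrt{1-\tau^2}\,\zeta''$, the variable $T$ is a function of $(O,\mathcal F,\zeta'',\tilde C,\tilde y)$. Finally, $O$ and $(\tilde C,\tilde y)$ are independent given $(x,\mathcal F)$. Data processing gives

$$
I(O;T\mid\mathcal F)\le B,\qquad I(x;T\mid O,\mathcal F)\le\beta. \tag{10}
$$

Let $\Sigma=\operatorname{Cov}(x\mid\mathcal F)$, so that $\operatorname{Tr}\Sigma\le n\rho^2$. Gaussian maximum entropy gives

$$
I(x;O\mid\mathcal F)\le\tfrac12\mathbb E\log\det(\mathbb I+\tau^{-2}C\Sigma C^\top).
$$

After averaging over $C$, the right side is concave, increasing and orthogonally invariant in $\Sigma$. We may therefore replace $\Sigma$ by $\rho^2\mathbb I$. Moreover,

$$
\mathbb E\log\det CC^\top\le\log\mathbb E\det CC^\top=\sum_{i=0}^{m-1}\log\Big(1-\frac in\Big)\le\int_0^m\log\Big(1-\frac rn\Big)dr+\log n.
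$$

The integral equals $2\Gamma-m$. Using $\tau/\rho\le\eta$ and (10), we obtain

$$
I(x;O,T\mid\mathcal F)\le m\,\mathbb E\log\frac\rho\tau+\Gamma-\frac m2+\beta+O(\log n). \tag{11}
$$

**Step 2: Posterior replicas.** Set $x^0=x$, and draw $x^1,\dots,x^k$ independently from the law of $x$ given $(\mathcal F,O,T)$. These $k+1$ vectors are conditionally independent and identically distributed. For $1\le j\le k$, define

$$
\mathcal L_j=\operatorname{span}\{x^1-u,\dots,x^j-u\},\qquad R_j=\operatorname{dist}(x-u,\mathcal L_j)/\sqrt n\le\rho.
$$

We first check integrability. By (11), $h(x\mid\mathcal F,x^{1:j})\ge h(x\mid\mathcal F,O,T)>-\infty$. Since $\mathcal L_j$ has codimension at least two, the localization ball carries a probability density proportional to $1/\operatorname{dist}(\cdot-u,\mathcal L_j)$. Gibbs' inequality for this density gives

$$
\mathbb E\log(\rho/R_j)\le c_n+n\,\mathbb E\log\rho-h(x\mid\mathcal F,x^{1:j})<\infty,
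$$

where $c_n$ depends only on $n$.

Let $X=[x^1-x^0,\dots,x^k-x^0]$ and $Y=CX/\tau$. Each residual $\zeta^j=(Cx+\tau\zeta'-Cx^j)/\tau$ is marginally standard Gaussian, and column $j$ of $Y$ is $\zeta^0-\zeta^j$.

Thus each row of $Y$ is the image, under $\Lambda=[\mathbf 1,-\mathbb I]$, of a vector in $\mathbb R^{k+1}$ with expected squared norm $k+1$. Write $\Lambda=(\Lambda\Lambda^\top)^{1/2}U$, where $U$ has orthonormal rows, and note that $\det\Lambda\Lambda^\top=k+1$. Subadditivity and Gaussian maximum entropy yield

$$
h(Y)\le\frac{mk}2\log(2\pi e)+\frac m2\log\big(e(k+1)\big). \tag{12}
$$

Since $C$ is independent of $(x^0,\mathcal F)$,

$$
I(x^{1:k};O,T\mid x^0,\mathcal F)\ge I(x^{1:k};C\mid x^0,\mathcal F)=\mathbb E\,D_{\mathrm{KL}}\big(P_{C\mid x^{0:k},\mathcal F}\,\|\,P_C\big).
$$

Apply the map $C\mapsto CX/\tau$ to both laws. The image of $P_C$ is Gaussian, with density at most $(2\pi)^{-mk/2}\det\big(X^\top X/(n\tau^2)\big)^{-m/2}$. Data processing and (12) give

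$$
I(x^{1:k};O,T\mid x^0,\mathcal F)\ge\frac m2\,\mathbb E\log\det\frac{X^\top X}{n\tau^2}-\frac{mk}2-\frac m2\log\big(e(k+1)\big).
$$

Now $\sqrt{\det X^\top X}$ is the product of the distances from $x^j$ to the affine hull of $x^0,\dots,x^{j-1}$. By exchangeability, the $j$th distance has the law of the distance from $x$ to the affine hull of $x^{1:j}$. The latter lies between $R_j\sqrt n$ and $2\rho\sqrt n$. Applying the chain rule and exchangeability to the left side as well,

$$
\frac1k\sum_{j=1}^kI(x;O,T\mid x^{1:j},\mathcal F)\ge\frac mk\sum_{j=1}^k\mathbb E\log\frac{R_j}\tau-\frac m2-O(\log n). \tag{13}
$$

**Step 3: The answers add little to the replicas.** The chain rule, exchangeability and (10) give

$$
\begin{aligned}
\sum_{j=1}^kI(x;T\mid x^{1:j},\mathcal F)&\le I(x^{0:k};T\mid\mathcal F)\\
&\le I(O;T\mid\mathcal F)+I(x^{0:k};T\mid O,\mathcal F)\le B+(k+1)\beta.
\end{aligned} \tag{14}
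$$

The last inequality uses conditional independence given $(\mathcal F,O,T)$ and subadditivity of entropy. The same conditional independence gives

$$
I(x;T,x^{1:j}\mid\mathcal F)=I(x;O,T\mid\mathcal F)-I(x;O,T\mid x^{1:j},\mathcal F)+I(x;T\mid x^{1:j},\mathcal F).
$$

Average this identity over $j$ and insert (11), (13) and (14). The terms in $\tau$ and $m/2$ cancel. Hence some deterministic $j$ satisfies

$$
I(x;T,x^{1:j}\mid\mathcal F)\le m\,\mathbb E\log\frac\rho{R_j}+\Gamma+\frac Bk+3\beta+O(\log n). \tag{15}
$$

**Step 4: The new ball.** For this $j$, set

$$
\iota=\lfloor n\log(\rho/R_j)\rfloor,\qquad r=\rho e^{-\iota/n}\ge R_j,\qquad\lambda=\mathbb E\iota/n.
$$

Then $\mathbb E\log(\rho/R_j)\le\lambda+1/n$. Comparison with the geometric law proportional to $e^{-i/n}$ shows that $\iota$ has Shannon entropy at most $\lambda+\log(n+1)$.

The ball of radius $\rho\sqrt n$ in $\mathcal L_j$ has a $\delta r\sqrt n$-net with at most $(3\rho/(\delta r))^k$ points. It can be chosen measurably by transporting a fixed net with a Gram–Schmidt basis. Let $u'-u$ be the net point nearest to the projection of $x-u$ onto $\mathcal L_j$. Given $(\mathcal F,x^{1:j},\iota)$, this choice has entropy at most $k\lambda+k\log(3/\delta)$.

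Take $\mathcal F'=(\mathcal F,T,x^{1:j},\iota,u')$ and $\rho'=r\sqrt{1+\delta^2}$. By Pythagoras, $\|x-u'\|\le\rho'\sqrt n$. Adding the two entropies to (15),

$$
h(x\mid\mathcal F)-h(x\mid\mathcal F')\le s\lambda+\Gamma+\frac Bk+3\beta+k\log\frac3\delta+O(\log n).
$$

Also $\mathbb E\log\rho'=\mathbb E\log\rho-\lambda+\frac12\log(1+\delta^2)$. Thus the new triple is a localization, and $s\lambda$ cancels in (8). Finally,

$$
k\log(3/\delta)+s\delta^2/2+O(\log n)\le2\delta^2n\log(3/\delta)
$$

for large $n$, which proves (9). ∎

The leading loss $\Gamma$ has a geometric meaning. Projecting an estimate onto $m$ exact random equations multiplies its mean square error by $1-m/n$. Contracting an isotropic Gaussian by this factor lowers $h-m\log\rho$ by exactly $\Gamma$.

## IV. Lower Bound on the Estimation Error

We now answer **Q2** by comparing the potential gained in prediction with that lost in the update.

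**Theorem 1.** *Suppose that $a^2(1-\theta)>1$. There is $c>0$ such that, for large $n$ and every $1\le N\le cn^2$, some $\varepsilon\in(0,1]$ has the following property. Every $N$-evaluation filter for (1) satisfies*

$$
\mathbb E\log\Big(1+\frac{\|x_t-\hat x_t\|^2}{n}\Big)\ge\frac{cn^2}{N}\qquad\text{for all }t\ge\frac{n^2}{N}. \tag{16}
$$

*Proof.* **Parameters.** Let $\Delta=(1-\theta)\log(a\sqrt{1-\theta})>0$. Choose $\delta>0$ such that

$$
\delta^2<\frac{1-\theta}2,\qquad\delta^2\Big(\log a+6+2\log\frac3\delta\Big)\le\frac\Delta2.
$$

Put

$$
\alpha=\min\Big\{1,\frac{\delta^4}{4\log a}\Big\},\qquad w=\Big\lfloor\frac{\alpha n^2}N\Big\rfloor,\qquad\varepsilon=\delta a^{-w}.
$$

If $c$ is small enough, then $w\ge1$, $N\le n^2/2$, and

$$
N\log\frac{c_0n^2}{\varepsilon^2N}=2Nw\log a+N\log\frac{c_0n^2}{\delta^2N}\le\delta^4n^2. \tag{17}
$$

**Initialization.** Fix $t\ge n^2/N$ and let $t_0=t-w+1\ge1$. Let $\mathcal F_0$ contain:

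- the seed, and all sensor matrices and measurement noises before time $t_0$;
- all process noises except $\xi_{t_0}$;
- the integer $\rho_0=\lceil\|\xi_{t_0}\|/\sqrt n\rceil$.

It determines every answer before time $t_0$. For $0\le i<w$, we have $x_{t_0+i}=\bar x_i+a^i\xi_{t_0}$, where $\bar x_i$ is $\mathcal F_0$-measurable.

Since $\mathbb E\rho_0\le2$, the entropy of $\rho_0$ is at most $2\log2$, and $\mathbb E\log\rho_0\le\log2$. Hence $(\mathcal F_0,\bar x_0,\rho_0)$ localizes $x_{t_0}$, with potential at least $-(s+2)\log2\ge-n$.

**Recursion.** At time $t_0+i$, the new sensor matrices and measurement noises are independent of the state and the accumulated side information. Proposition 1 applies with $v=a^i$, because $\varepsilon v\le\delta$. By (17), Proposition 2 then applies with $B=\delta^4n^2$ and $\beta=\frac32\delta^2n$. The update lowers the potential by at most

$$
\Gamma+\delta^2n\Big(\frac{11}2+2\log\frac3\delta\Big).
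$$

The next process noise $\xi$ is known. Prediction therefore replaces $(u,\rho)$ by $(au+\xi,a\rho)$ and raises the potential by exactly $(n-s)\log a$.

Because $m\le\theta n$, we have $(n-m)\log a-\Gamma\ge n\Delta$. Also $(k+1)\log a\le\delta^2n(\log a+\frac12)$ for large $n$. One update and one prediction thus gain at least $n\Delta/2$. After $w$ updates and $w-1$ predictions, $x_t$ has a localization $(\mathcal F,u,\rho)$ with

$$
\Phi/n\ge w\Delta/2-1-\log a\ge cn^2/N. \tag{18}
$$

The last inequality holds after decreasing $c$, since $n^2/N\ge1/c$.

**From potential to error.** Write $\bar h=h(x_t\mid\mathcal F)-\frac n2\log(2\pi e)$. Gaussian maximum entropy gives $\bar h\le n\,\mathbb E\log\rho$. Therefore $0<\Phi\le(1-s/n)\bar h$, and so $\bar h\ge\Phi$.

The estimate $\hat x_t$ is $\mathcal F$-measurable. If $G$ has the gamma law with shape $n/2$ and unit scale, polar coordinates and Jensen's inequality give

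$$
\int_{\mathbb R^n}\Big(1+\frac{\|z\|^2}n\Big)^{-n}dz=\frac{(n\pi)^{n/2}}{\mathbb EG^{n/2}}\le(2\pi)^{n/2}.
$$

Gibbs' inequality for this kernel, centered at $\hat x_t$, gives $\bar h\le n\,\mathbb E\log(1+\|x_t-\hat x_t\|^2/n)$. Together with (18), this proves (16). ∎

**Remark 1.** The proof uses the auxiliary sensors only to handle exact real answers. Suppose instead that $\varepsilon=0$ and that each answer is rounded to $b$ bits, with $Nb\le\delta^4n^2$. Proposition 2 applies directly, with $B=Nb\log2$ and $\beta=0$. We may then take $w=t$, and the left side of (16) is at least $t\Delta/2-1-\log a$. Thus, when $a^2(1-\theta)>1$ and $n$ is large, every such filter diverges in mean square.

## V. Filters That Match the Bound

This section answers **Q3**. Let $G_t$ be the matrix obtained by stacking $C_t$ and $\varepsilon\tilde C_t$, and put $H_t=G_t^\top G_t$. Then

$$
\nabla\ell_t(z)=H_t(z-x_t)-\nu_t. \tag{19}
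$$

Given the sensor matrices, the vectors $\nu_t\sim\mathcal N(0,H_t)$ are independent of each other and of the process noises. By (4), all fixed moments of $\|G_t\|$ are bounded, and $\|H_t\|\le16$ except with probability $e^{-n/2}$. These bounds are uniform in $\varepsilon$.

### A. A Few Hessian Rows per Step

**Theorem 2.** *For large $n$, every $\varepsilon\in[0,1]$ and every $2n+1\le N\le n^2$, some $N$-evaluation filter for (1) satisfies $\sup_t\mathrm{MSE}_t\le\exp(\bar cn^2/N)$.*

*Proof.* Let $d=\min\{\lfloor(N-1)/n\rfloor-1,\lfloor m/2\rfloor\}$. Then $d\ge1$ and $d\ge\theta N/(3n)$. Use the coordinate block $\{1,\dots,d\}$ at odd times and $\{d+1,\dots,2d\}$ at even times. Let $V_t$ contain the corresponding columns of $\mathbb I$.

For $i$ in the block and $1\le j\le n$, compute

$$
\begin{aligned}
(H_t)_{ij}&=\ell_t(\mathbf e_i+\mathbf e_j)-\ell_t(\mathbf e_i)-\ell_t(\mathbf e_j)+\ell_t(0),\\
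\partial_i\ell_t(0)&=\ell_t(\mathbf e_i)-\ell_t(0)-\tfrac12(H_t)_{ii}.
\end{aligned}
$$

This takes at most $(d+1)n+1\le N$ evaluations. The filter now knows

$$
D_t=(V_t^\top H_tV_t)^{-1/2}V_t^\top H_t,\qquad
\bar y_t=-(V_t^\top H_tV_t)^{-1/2}V_t^\top\nabla\ell_t(0).
$$

By (19), $\bar y_t=D_tx_t+\eta_t$, where $\eta_t$ is standard Gaussian given the matrices. Moreover, $D_t=U_t^\top G_t$, where $U_t=G_tV_t(V_t^\top H_tV_t)^{-1/2}$ has orthonormal columns.

Set $w=2\lceil2n/d\rceil\le\bar cn^2/N$. For $t<w$, output zero, which gives $\mathrm{MSE}_t\le wa^{2w}$. For $t\ge w$, output the ordinary least squares estimate from the equations

$$
a^{t-r}\bar y_r=D_rx_t+\big[a^{t-r}\eta_r-D_r(x_t-a^{t-r}x_r)\big],\qquad t-w<r\le t.
$$

Let $D$ stack these $D_r$. Given the matrices, each bracket is centered, with covariance at most $wa^{2w}(1+\|G_r\|^2)\mathbb I$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. With $\Xi=\sum_r(1+\|G_r\|^2)$, we obtain

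$$
\mathrm{MSE}_t\le\frac{wa^{2w}}n\,\mathbb E\big\{\Xi\operatorname{Tr}(D^\top D)^{-1}\big\}=\frac{wa^{2w}}n\sum_{j=1}^n\mathbb E\{\Xi\,\omega_j^{-2}\}. \tag{20}
$$

Here $\omega_j$ is the distance from column $j$ of $D$ to the span of its other columns.

Fix $j$, and retain only the times at which $j$ is outside the block. This leaves at least $2n$ rows and can only decrease $\omega_j$. Condition on all columns of the retained $G_r$ except column $j$. This fixes $U_r$ and the other columns of $D_r$. The vectors $U_r^\top G_r\mathbf e_j$ are independent centered Gaussians, with covariances at least $\kappa_r\mathbb I/n$, where

$$
\kappa_r=s_{\min}(C_rV_r)^2/\|G_rV_r\|^2.
$$

The orthogonal complement of the other columns has dimension at least $n$. Thus $\omega_j^2$ conditionally dominates $(\min_r\kappa_r)\chi_n^2/n$ in distribution. In particular, $D$ has full column rank almost surely.

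Since $d\le m/2$, estimates (4) and (5) give $\mathbb E\kappa_r^{-2}\le\bar c$. Hence $\mathbb E\omega_j^{-4}\le\bar cw$. Also $\mathbb E\Xi^2\le\bar cw^2$. The Cauchy–Schwarz inequality in (20) now gives $\mathrm{MSE}_t\le\bar cw^{5/2}a^{2w}\le\exp(\bar cn^2/N)$. ∎

**Corollary 1** (Error–evaluation tradeoff). *If $a^2(1-\theta)>1$, then for large $n$,*

$$
\mathcal E(n,N)=\exp\big(\Theta(n^2/N)\big),\qquad2n+1\le N\le cn^2.
$$

*If each step instead permits $K$ gradients of the current loss, the corresponding optimal error is $\exp(\Theta(n/K))$ for $2\le K\le cn/2$.*

*Proof.* The first assertion follows from Theorems 1 and 2, Jensen's inequality, and $e^r-1\ge e^{r/2}$ for $r\ge1$.

Central differences give the exact gradient of a quadratic from $2n$ values, so the lower bound transfers to gradients. Conversely, the gradients at $0$ and at $d$ coordinate vectors supply everything used in Theorem 2. Take $d=\min\{K-1,\lfloor m/2\rfloor\}$. ∎

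Above the threshold, every variant in Example 1 therefore needs $\Omega(n)$ iterations per step to keep its error bounded uniformly in $n$ and $\varepsilon$.

### B. When a Linear Budget Suffices

**Theorem 3.** *For large $n$ and every $\varepsilon\in[0,1]$, the bound $\sup_t\mathrm{MSE}_t\le\bar c$ is attainable for (1) with at most $\bar cn$ evaluations per step in each of the following cases:*

*(i) $a^2(1-\theta)<1$, and only the current loss may be evaluated;*

*(ii) $a>1$ is arbitrary, and the last $\lceil3/\theta\rceil$ losses may be evaluated.*

*Proof.* (i) Start from $a\hat x_{t-1}$, with $\hat x_0=0$, and take $K$ gradient steps of size $1/16$ on $\ell_t$. This costs $2Kn$ evaluations. By (19),

$$
\hat x_t-x_t=(\mathbb I-H_t/16)^K(a\hat x_{t-1}-x_t)+p_K(H_t)\nu_t
$$

for a fixed polynomial $p_K$. Orthogonal invariance gives $\mathbb E(\mathbb I-H_t/16)^{2K}=q_n\mathbb I$. The starting error is independent of $(H_t,\nu_t)$, and the cross term has mean zero. For fixed $K$, therefore,

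$$
\mathrm{MSE}_t\le q_n(a^2\mathrm{MSE}_{t-1}+1)+\bar c.
$$

Let $\mu=(1-\sqrt\theta)^2/4$. By (4), outside an event of exponentially small probability, $\|H_t\|\le16$ and $H_t$ has $m$ eigenvalues at least $\mu$. The exceptional event contributes $o(1)$ to $q_n$, by the moment bounds. Hence

$$
q_n\le1-\theta+(1-\mu/16)^{2K}+o(1).
$$

For a sufficiently large constant $K$, the product $a^2q_n$ is bounded by a constant smaller than one. This proves (i).

(ii) Let $w=\lceil3/\theta\rceil$. When $t$ is a multiple of $w$, start from $a^w\hat x_{t-w}$ and take $K$ gradient steps of size $1/(16w)$ on

$$
z\mapsto\sum_{t-w<r\le t}a^{2(t-r)}\ell_r(a^{r-t}z).
$$

This costs $2Kwn$ evaluations. At other times, output $a\hat x_{t-1}$.

The gradient of this objective is $H(z-x_t)-\nu$, where

$$
H=\sum_rH_r,\qquad\nu=\sum_r\big[a^{t-r}\nu_r-H_r(x_t-a^{t-r}x_r)\big],\qquad\mathbb E\|\nu\|^4\le\bar cn^2.
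$$

For large $n$ we have $wm\ge2n$. By (4), the spectrum of $H$ lies in $[1/25,16w]$ except with exponentially small probability. As in (i), a sufficiently large constant $K$ gives $\mathbb E(\mathbb I-H/(16w))^{2K}=q_n\mathbb I$ with $q_n\le a^{-2w}/4$.

The starting error is independent of $H$. Using $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$, we obtain

$$
\mathrm{MSE}_t\le2q_na^{2w}(\mathrm{MSE}_{t-w}+w)+\bar c\le\tfrac12\mathrm{MSE}_{t-w}+\bar c.
$$

The fewer than $w$ intervening predictions preserve boundedness. ∎

The KF is the conditional mean given all sensor matrices and measurements. Part (ii) therefore also shows that its error is at most $\bar c$ on every system in Theorem 1.

## VI. Discussions

**Derivative-Free Gaussian Filters:** Barfoot, Forbes and Yoon [4] used Stein's formulas for derivative-free batch estimation and noted their need for higher-order cubature. The collapse results of Bengtsson, Bickel and Li [5] concern importance weights in particle filters. Theorem 1 restricts neither the integration rule nor the representation of the posterior.

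The theorem is consistent with Corollary 1 of [1], which assumes exact expectations. It does not apply to the unscented KF, which receives vectors, or to the Jacobian-based NANO filter [6]. It also excludes the Laplace initialization in Algorithm 1 of [1], which uses a full Hessian. On the systems of Theorem 1, no scheme with $o(n^2)$ loss values can replace that access and keep the error bounded.

**Exact-Value Optimization:** Recent lower bounds with exact function values include those of Kerger [7], Zhang et al. [8] and Dorn et al. [9]. The last also conditions a Wishart matrix on adaptive answers by restricting its density to an affine subspace, as in Lemma 1. These works study a single function that is hard to minimize. Here, Theorem 3(ii) shows that the relevant minimization is easy while the losses remain available. The cost comes from recording enough about each loss before it disappears.

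**Memory Lower Bounds:** The closest techniques come from streaming Gaussian regression. Sharan, Sidford and Valiant [10] proved that, with subquadratic memory and in a range of small accuracies $\epsilon$, $\Omega(n\log\log(1/\epsilon))$ samples are necessary. Two OpenAI preprints [11], [12] improve this to $\Omega(n\log(1/\epsilon))$. The use of posterior replicas and of side information shown only to the analyst is taken from that work. The averaging in (14) is the standard pinning argument [13].

For a finite message $W$ and a prior of bounded density on the sphere, the conditional information bound stated in [12] is $O(H(W)/n+n)$, where $H$ is Shannon entropy. Two further ingredients are needed here. Our filters have unlimited memory and real-valued transcripts, which Proposition 1 handles. The threshold also requires the exact coefficient of the linear term, which is $\Gamma$ in Proposition 2.

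Balancing information against unstable growth follows the approach of data-rate theorems [14]. The contraction factor $1-\theta$ is that of a random block Kaczmarz projection [15].

**Scope:** The sensors in (1) are redrawn at each step. A constant Hessian could instead be learned gradually. The hard auxiliary gain in Theorem 1 depends on the budget, and we do not settle the case $\varepsilon=0$ with exact values. The critical case $a^2(1-\theta)=1$ and the constant in the exponent also remain open.

## VII. Conclusion

For the systems (1) with $a^2(1-\theta)>1$ and large $n$, the optimal error with $N$ current-loss values per step is $\exp(\Theta(n^2/N))$, in the worst case over the auxiliary gain, for $2n+1\le N\le cn^2$. The one-iteration Kalman equivalence of NANO therefore cannot be retained, even up to a constant factor in error, by any implementation with $o(n^2)$ loss values per step. A linear budget suffices below the threshold, or when a fixed window of past losses is kept.
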